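# Projections versus Evaluations for Lipschitz Monotone Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count projections and operator evaluations separately for variational inequalities in a real Hilbert space. The operator is Lipschitz on the whole space, and its derivatives have numerical range in a known compact convex subset $\Omega$ of the open right half-plane. For deterministic methods in infinite dimension we prove the following: (a) The best linear convergence factor per projection is exactly the largest Chebyshev factor of an ellipse inscribed in $\Omega$; (b) The best factor per evaluation is at least $e^{-g(0)}$, where $g$ is the Green function of $\Omega$, with equality for affine operators; (c) For nonlinear operators, one nested inertial method attains both complexities at once, up to a factor subpolynomial in the condition number. For solvable Lipschitz monotone problems whose derivatives are sectorial with half-angle $\varphi\in(0,\pi/2)$, this gives a strongly convergent method reaching residual $\varepsilon$ with $\tilde O(\varepsilon^{-1/2})$ projections and $\tilde O(\varepsilon^{-\pi/(2\pi-2\varphi)})$ evaluations. Both exponents are optimal.

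## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $A:H\to H$ is monotone and Lipschitz. The problem VI$(A,C)$ asks for $x^*\in C$ with
$$\langle Ax^*,y-x^*\rangle\ge0\qquad\forall y\in C. \tag{1}$$
A projection method learns about (1) by evaluating $A$ and the metric projection $P_C$. Often $P_C$ is by far the more expensive of the two.

The extragradient method [12] projects twice per iteration. The methods of Tseng [23] and Malitsky [17] project once. Shehu, Li and Dong [21] combine one projection with a line search and an inertial term, and test the scheme on a problem where each projection is a quadratic program. They also point out that proofs of a speed-up by inertia seemed to be confined to optimization. This raises the question studied here. How many projections does (1) require in total, and can that number be reached without extra evaluations of $A$?

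For linear equations, the speed of iterative methods is governed by the Green function of the numerical range [4, 8], and ellipses correspond to Chebyshev iteration [18]. Azizian et al. [2] use inscribed and circumscribed ellipses to estimate rates for unconstrained nonlinear problems; their upper bounds are local. Global acceleration is available when $A$ is given as a gradient plus a monotone remainder, with separate oracles [5, 14]. Peaceman–Rachford splitting needs few projections [16, 9], but it solves a nonlinear equation at each step. Separate complexity bounds for two oracles have been studied mainly in convex minimization [13, 22].

Suppose that the derivatives of $A$ have numerical range in a known compact convex set $\Omega\subset\{\operatorname{Re}\lambda>0\}$, symmetric about the real axis and not a point. Let $\kappa$ be its condition number, let $g$ be the Green function of its complement with pole at infinity, and put
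$$q(\Omega)=e^{-g(0)},\qquad p(\Omega)=\max_{E\subseteq\Omega}q(E),\qquad \mathsf P=\frac{1+p}{1-p},\qquad \mathsf Q=\frac{1+q}{1-q}. \tag{2}$$
Here $E$ runs over filled, possibly degenerate, ellipses symmetric about the real axis. We prove the following, where the lower bounds concern deterministic methods and $\dim H=\infty$.

(a) The optimal convergence factor per projection is exactly $p(\Omega)$. The lower bound holds even if $A$ is known completely and $C$ is a linear subspace (Theorems 4.4 and 5.1).

(b) The factor per evaluation cannot be smaller than $q(\Omega)$. For affine $A$ this factor is attained on every $C$ (Theorems 4.4 and 5.1).

(c) For nonlinear $A$, one inertial method reduces the error by a factor $\varepsilon$ with $\kappa^{o(1)}\mathsf P\log(1/\varepsilon)$ projections **and** $\kappa^{o(1)}\mathsf Q\log(1/\varepsilon)$ evaluations (Theorem 4.3).

The numbers $\mathsf P$ and $\mathsf Q$ can differ by a power of $\kappa$. In that case a method that makes a bounded number of evaluations or line searches per projection uses polynomially too many projections in the worst case (Remark 5.2). To our knowledge, neither the formula in (a) nor the simultaneous bound (c) has appeared before.

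Several tools have earlier sources. The upper bound in (a) uses the Peaceman–Rachford method. Our nesting is in the spirit of sliding [13] and of contracting proximal methods [7]. In place of a potential we use a multiplier inequality of Zames–Falb type [25], related to the off-axis circle criterion [6]. Its proof uses the Schwarz–Christoffel solution for a Hall plate, a device that goes back to Wick [24]. The lower bounds use resisting oracles, as in [19].

Section 2 contains the geometric lemmas and the multiplier inequality. The method is stated in Section 3 and analyzed in Section 4. Lower bounds and examples follow in Section 5, and Section 6 lists what remains open.

## 2 Preliminaries

The numerical range $W(J)$ of a real linear operator is that of its complexification. We write $N_C$ for the normal cone and $\Sigma_\varphi=\{\lambda:|\arg\lambda|\le\varphi\}\cup\{0\}$, and we set
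$$\nu(\varphi)=\frac{\pi}{2\pi-2\varphi}\in[\tfrac12,1],\qquad 0\le\varphi\le\tfrac\pi2 .$$

**Definition 2.1.** Let $\Omega\subseteq\mathbb C$ be closed, convex and symmetric about the real axis. A Lipschitz map $A:H\to H$ belongs to $\mathcal F(\Omega)$ if, for every finite-dimensional subspace $V$, the derivative $J$ of $P_VA|_V$ satisfies $W(J)\subseteq\Omega$ almost everywhere on $V$. Maps in $\mathcal F(\Sigma_\varphi)$ are said to have *angle at most* $\varphi$.

For differentiable $A$ this means $W(A'(x))\subseteq\Omega$ for all $x$. By convexity, mollifying $P_VA|_V$ preserves the condition. So an inequality involving finitely many points need only be proved for smooth maps in finite dimension. In particular, $Ax-Ay$ is a limit of vectors $J(x-y)$ with $W(J)\subseteq\Omega$. Recall that $\|J\|\le2\max|W(J)|$ [10]. Testing on $u+iv$ shows that $W(J)\subseteq\Sigma_\varphi$ implies
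$$\cos\varphi\,|\langle Ju,v\rangle-\langle Jv,u\rangle|\le\sin\varphi\,(\langle Ju,u\rangle+\langle Jv,v\rangle). \tag{3}$$

From now on $\Omega$ is as in (2), and
$$\mu=\min_\Omega\operatorname{Re}\lambda,\qquad L=\max_\Omega|\lambda|,\qquad\kappa=\max\{L/\mu,16\},\qquad\Gamma=\log\kappa .$$
Every $A\in\mathcal F(\Omega)$ is $\mu$-strongly monotone, and both $A$ and $A-\mu I$ are $2L$-Lipschitz.

Let $\Psi(w)=dw+d_0+d_1w^{-1}+\cdots$, with $d>0$, map $\{|w|>1\}$ conformally onto $\mathbb C\setminus\Omega$. Its coefficients are real, $g(\Psi(w))=\log|w|$, and $\Psi(-1/q)=0$.

The ellipse $E(c,a,b)$ with centre $c$, horizontal semi-axis $a<c$ and vertical semi-axis $b$ has $\Psi(w)=c+\frac{a+b}2w+\frac{a-b}{2w}$. Hence $q(E)$ is the only root in $[0,1)$ of
$$(a-b)t^2-2ct+(a+b)=0. \tag{4}$$
Solving for $(1+t)/(1-t)$ gives
$$\mathsf P=\max_{E(c,a,b)\subseteq\Omega}\frac{b+\sqrt{b^2+c^2-a^2}}{c-a}\le3\kappa . \tag{5}$$

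The first lemma explains why inscribed ellipses matter. Its separation step is a version of Gustafson's min-max theorem [10].

**Lemma 2.2.** *There is $r>0$, depending only on $\Omega$, such that for all $A\in\mathcal F(\Omega)$ and $x,y\in H$,*
$$\|r(x-y)-(Ax-Ay)\|\le p\,\|r(x-y)+(Ax-Ay)\|, \tag{6}$$
$$\|Ax-Ay\|^2\le4\mu\mathsf P^2\langle Ax-Ay,x-y\rangle. \tag{7}$$

*Proof.* Put $k=(1-p^2)/(1+p^2)$. Let $J$ be a real matrix with $W(J)\subseteq\Omega$, and let $v$ be a unit vector. We claim that $\langle Jv,v\rangle\ge k\|Jv\|$.

This is clear if $Jv$ is parallel to $v$. Otherwise identify the span of $v$ and $Jv$ with $\mathbb C$. The compression of $J$ to this plane has the form $z\mapsto(c+ib)z+\alpha\bar z$. Its numerical range is $E=E(c,|\alpha|,|b|)$, which lies in $\Omega$. It turns a vector by at most the angle $\sigma\in[0,\pi/2)$ with $c\sin\sigma-|b|\cos\sigma=|\alpha|$. Then $\tan(\sigma/2)$ solves (4) for $E$. So $\tan(\sigma/2)\le p$ and $\cos\sigma\ge k$, as claimed.

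The set of all pairs $(\langle Jv,v\rangle,\|Jv\|^2)$, over matrices of all sizes, is convex, because we may take direct sums. It misses the open convex set $\{(\xi,\eta):\eta>0,\ \xi<k\sqrt\eta\}$, and on it $\eta\ge\mu^2$. A separating functional can therefore be written as $\xi-k\eta/(2r)$ with $r>0$. Its supremum on the open set is $kr/2$. Thus
$$2\langle Jv,v\rangle\ge k\,(r\|v\|^2+\|Jv\|^2/r).$$
The same inequality follows for the pair $(x-y,Ax-Ay)$, and it is equivalent to (6). The choice $J=\mu$ gives $r\le2\mu/k$. Since $k\ge1/\mathsf P$, (7) follows. □

Next we estimate $\mathsf Q$. Let $\Omega_0=\Omega-\mu$. For $0<r\le\max|\Omega_0|$ put
$$\vartheta(r)=\max\{|\arg\lambda|:\lambda\in\Omega_0,\ |\lambda|=r\}.$$
Since $\Omega_0$ is convex and contains $0$, the function $\vartheta$ is nonincreasing.

**Lemma 2.3.** *If $0<r_0\le\dots\le r_m\le\max|\Omega_0|$ and $r_0\le\mu$, then*
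$$\mathsf Q\ge2^{-m}\,\frac{r_0}{\mu}\prod_{j<m}\Big(\frac{r_{j+1}}{r_j}\Big)^{\nu(\vartheta(r_{j+1}))}.$$

*Proof.* Let $g_0(\lambda)=g(\lambda+\mu)$, extended by zero on $\Omega_0$. It is continuous and subharmonic. Let $K_j$ be its maximum on the arc $|\lambda|=r_j$, $|\arg\lambda|\ge\vartheta(r_j)$.

The function $g_0$ vanishes on the two radii bounding the sector $|\lambda|<r_{j+1}$, $|\arg\lambda|>\vartheta(r_{j+1})$. The map $w=(-\lambda/r_{j+1})^{\nu(\vartheta(r_{j+1}))}$ takes this sector onto a half-disc. There the harmonic measure of the semicircle is at most $\frac4\pi\arctan|w|\le2|w|$. Hence
$$K_j\le2\,(r_j/r_{j+1})^{\nu(\vartheta(r_{j+1}))}K_{j+1}.$$
The set $\Omega_0$ contains a segment of length $r_m$ starting at $0$. Comparison with the Green function of this segment gives $K_m\le\log(3+\sqrt{10})<2$. Harnack's inequality in the left half-plane gives $g(0)=g_0(-\mu)\le(\mu/r_0)K_0$. Finally, $\mathsf Q=\coth(g(0)/2)\ge2/g(0)$. □

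We turn to sequences. Let $S$ be the delay, $(SX)_k=X_{k-1}$. For a map $F$ we write $FX=(FX_k)_k$. Given $\rho\in(0,1)$ and bounded sequences indexed by the integers $k\le N$, put
$$\langle X,Y\rangle_N=\sum_{k\le N}\rho^{N-k}\langle X_k,Y_k\rangle,\qquad\|X\|_N^2=\langle X,X\rangle_N .$$

**Lemma 2.4.** *Let $m(z)$ be a power series whose coefficients are real numbers or bounded operators on $H$, absolutely convergent on the circle $|z|=\rho^{-1/2}$.*

*(a) If $\|m(z)\|\le c$ on this circle, then $\|m(S)X\|_N\le c\|X\|_N$.*

*(b) If $\operatorname{Re}W(m(z))\ge c$ on this circle, then $\langle m(S)X,X\rangle_N\ge c\|X\|_N^2$.*

*Proof.* Extend $X$ by zero, pass to $\rho^{-k/2}X_k$, and apply Parseval's identity. □

If $F$ is the gradient of a convex function, then $\sum_k\langle FX_k,X_k-X_{k-1}\rangle\ge0$ along every closed path. The next lemma gives a substitute for maps of angle $\varphi$.

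**Lemma 2.5.** *Let $\varphi\in(0,\pi/2)$ and $\gamma=\varphi/\pi$. There is a real power series $h(z)=\sum_{k\ge1}h_kz^k$ with $\sum|h_k|\le2$ such that the functions*
$$M_1(z)=(1-z)^{1-\gamma}e^{h(z)},\qquad M_2(z)=(1-z)^{\gamma}e^{-h(z)}$$
*have the following property. If $F$ has angle at most $\varphi$ and $F0=0$, then*
$$\langle FX,\,M_1(S)M_2(S)^*X\rangle\ge0\qquad\forall X\in\ell^2(\mathbb Z;H). \tag{8}$$

*Proof. Step 1: the symbol.* For $0<|\xi|<\frac12$ and $\theta\in[0,2\pi]$ let
$$\omega(\xi)=|2\sin\pi\xi|^{\gamma-1}(2\cos\pi\xi)^{-\gamma},\qquad \mathcal I(\theta)=\int_0^{1/2}\omega(\xi)e^{i(\pi-\theta)\xi}\,d\xi .$$
Euler's beta integral gives $\mathcal I(0)=\frac1{4\sin(\varphi/2)}+\frac i{4\cos(\varphi/2)}$, so $\arg\mathcal I(0)=\varphi/2$. Moreover $\operatorname{Re}\mathcal I>0$, $|\mathcal I|\ge2^{-1/2}\int_0^{1/2}\omega$ and $|\mathcal I'|\le\frac12\int_0^{1/2}\omega$.

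Hence $\delta(\theta)=\gamma(\pi-\theta)/2-\arg\mathcal I(\theta)$ vanishes at $0$ and $2\pi$, is odd about $\pi$, and satisfies $|\delta'|\le1$. Define $h_k$ by $\delta(\theta)=-\sum h_k\sin k\theta$. Then $\sum k^2h_k^2\le2$, so $\sum|h_k|\le2$.

We have $\operatorname{Im}h(e^{-i\theta})=\delta(\theta)$ and $\arg(1-e^{-i\theta})=(\pi-\theta)/2$. Therefore the convolution $M=M_1(S)M_2(S)^*$, whose coefficients are summable, multiplies the sequence $e^{ik\theta}$ by
$$(1-e^{-i\theta})\,\overline{\mathcal I(\theta)}/\mathcal I(\theta). \tag{9}$$

*Step 2: harmonic functions.* For $\zeta=\xi+i\eta$ with $\eta>0$, and for $\theta\in(0,2\pi)$, put
$$f_\theta(\zeta)=\frac{e^{i\varphi/2}}{2\sin\varphi}\,e^{i\theta\zeta}(1-e^{2\pi i\zeta})^{\gamma-1}(1+e^{2\pi i\zeta})^{-\gamma}.$$
Let $\Phi_\theta$ be the primitive of $f_\theta$ that vanishes as $\eta\to\infty$, and let $U_\theta=\Phi_\theta+\overline{\Phi_{2\pi-\theta}}$. The function $U_\theta$ is harmonic, decays exponentially together with its gradient, and satisfies $U_\theta(\zeta+1)=e^{i\theta}U_\theta(\zeta)$. The boundary singularities of $f_\theta$ are integrable. So $U_\theta$ is continuous up to $\eta=0$, and its gradient converges in $L^1_{\rm loc}$ as $\eta\downarrow0$.

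For $0<\pm\xi<\frac12$ we have $f_\theta(\xi)=c_\pm\,\omega(\xi)e^{i(\theta-\pi)\xi}$, where
$$c_+=\frac{i}{2\sin\varphi},\qquad c_-=\frac{-ie^{i\varphi}}{2\sin\varphi}.$$
Let $\Lambda=\cos\varphi\,\partial_\xi-\sin\varphi\,\partial_\eta$, so that $\Lambda\Phi_\theta=e^{-i\varphi}f_\theta$. The boundary values of $\partial_\xi U_\theta$ and $\Lambda U_\theta$ are then $\omega(\xi)e^{i(\theta-\pi)\xi}$ times $2\operatorname{Re}c_\pm$ and $2\operatorname{Re}(e^{-i\varphi}c_\pm)$, respectively. These two factors are $0$ and $1$ on $(0,\frac12)$, and $1$ and $0$ on $(-\frac12,0)$. Consequently:

- $U_\theta$ equals the constant $\mathcal I(\theta)/(1-e^{-i\theta})$ on $[0,\frac12]$;
- $\Lambda U_\theta=0$ on $(-\frac12,0)$;
- $\int_0^{1/2}\Lambda U_\theta\,d\xi=\overline{\mathcal I(\theta)}$.

*Step 3: periodic sequences.* Let $H$ be finite-dimensional and $F$ smooth. Let $X_k=\sum_\theta\hat X_\theta e^{ik\theta}$ be a real sequence of period $T$, where $\theta\in\frac{2\pi}T\{0,\dots,T-1\}$. The function
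$$U=\hat X_0+\sum_{\theta\ne0}\hat X_\theta\,\frac{1-e^{-i\theta}}{\mathcal I(\theta)}\,U_\theta$$
is real, harmonic and $T$-periodic. It equals $X_k$ on $[k,k+\frac12]$. By (9), the integral of $\Lambda U$ over this interval is $(MX)_k$. Between these intervals, $\Lambda U=0$.

Thus $\mathcal E(\eta)=\int_0^T\langle F(U),\Lambda U\rangle\,d\xi$ satisfies
$$\mathcal E(0+)=\sum_{k=0}^{T-1}\langle FX_k,(MX)_k\rangle,\qquad\mathcal E(\infty)=0 .$$
Write $J=F'(U)$. Using $U_{\eta\eta}=-U_{\xi\xi}$, integration by parts in $\xi$, and (3), we get
$$-\mathcal E'(\eta)=\int_0^T\Big[\sin\varphi\,\big(\langle JU_\xi,U_\xi\rangle+\langle JU_\eta,U_\eta\rangle\big)+\cos\varphi\,\big(\langle JU_\xi,U_\eta\rangle-\langle JU_\eta,U_\xi\rangle\big)\Big]d\xi\ge0 .$$
Hence $\mathcal E(0+)\ge0$. This inequality involves finitely many points, so it holds for general $H$ and $F$. Periodizing a finitely supported $X$ and letting $T\to\infty$ gives (8) for such $X$. Since $F$ is Lipschitz, (8) extends to $\ell^2$. □

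The analysis needs a version that involves only the past and discounts it exponentially.

**Lemma 2.6.** *In the setting of Lemma 2.5, for every $\rho\in(0,1)$ and every bounded sequence $(X_k)_{k\le N}$,*
$$\langle M_2(\rho S)FX,\,M_1(\rho S)X\rangle_N\ge0 .$$

*Proof.* Write $M_i$ for $M_i(S)$. First let $X$ be finitely supported on $\mathbb Z$, and fix $j\in\mathbb Z$. Since $\gamma<\frac12$, the Taylor coefficients of $1/M_2$ are square summable. So
$$X'=(M_2^*)^{-1}\big(\mathbf 1_{k\ge j}M_2^*X\big)$$
lies in $\ell^2$. The operators $M_1^*$, $M_2^*$ and $(M_2^*)^{-1}$ involve only present and future entries, and hence $X'_k=X_k$ for $k\ge j$. Applying (8) to $X'$ gives
$$\sum_{k\ge j}\langle(M_1^*FX)_k,(M_2^*X)_k\rangle\ge0 .$$
Multiply by $(1-\rho)\rho^{-j}$ and sum over $j\in\mathbb Z$. This gives the same inequality over all $k$, with weights $\rho^{-k}$.

Put $\tilde X_k=\rho^{-k/2}X_k$, $\tilde F_k=\rho^{-k/2}FX_k$ and $T_i=M_i(\sqrt\rho\,S)$. The weighted inequality reads $\langle T_1^*\tilde F,T_2^*\tilde X\rangle\ge0$. Convolutions commute, so
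$$\langle T_2\tilde F,T_1\tilde X\rangle\ge0 . \tag{10}$$
By Lipschitz continuity, (10) holds whenever $\tilde X\in\ell^2$.

Now let $(X_k)_{k\le N}$ be bounded. The operators $T_1$, $T_2$ and $T_1^{-1}$ are bounded and involve only present and past entries. So $T_1^{-1}(\mathbf 1_{k\le N}T_1\tilde X)$ is an $\ell^2$ extension of $(\tilde X_k)_{k\le N}$. For this extension, (10) is the assertion. □

## 3 Projection-type Method with Nested Inertia

We first collect the hypotheses on the problem and on the parameters.

**Assumption 3.1.**

(a) $C\subseteq H$ is nonempty, closed and convex.

(b) $\Omega\subset\{\operatorname{Re}\lambda>0\}$ is compact, convex, symmetric about the real axis, not a point, and known to the method.

(c) $A\in\mathcal F(\Omega)$.

Then (1) has exactly one solution $x^*$. We put $B=A-\mu I$.

**Assumption 3.2.** The scales $\mu=s_0<\dots<s_m=4L$ and the angles $\varphi_0,\dots,\varphi_m\in(0,\pi/2)$ satisfy $\Omega_0+s_j/2\subseteq\Sigma_{\varphi_j}$ for all $j$. We set $s_{m+1}=\infty$.

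An operator $G$ is *of type* $(s,\ell)$, where $s\ge\mu$ and $\ell\ge0$, if
$$G=B+sI+\nabla f,\qquad f\text{ convex},\quad\nabla f\text{ is }\ell s\text{-Lipschitz}.$$
In our use, $\nabla f$ costs one projection when $\ell>0$, and is a known constant when $\ell=0$. Let $C_0=2e^4$, and let $K$ be a sufficiently large absolute constant. The following recursive procedure will halve the distance to the zero of $G$.

**Algorithm 3.3.** *(Inner procedure)*

(S.0) The input is an operator $G$ of type $(s,\ell)$ and a point $x_0$.

(S.1) If $\ell=0$ and $s\ge4L$, return $x_0-Gx_0/s$.

(S.2) If $0<\ell\le\frac14$, compute $\nabla f(x_0)$. Starting at $x_0$, apply the procedure three times in succession to $B+sI+\nabla f(x_0)$, which has type $(s,0)$. Return the result.

(S.3) Otherwise let $s_j\le s<s_{j+1}$ and set
$$n=C_0\min\{(s_{j+1}/s)^{\nu(\varphi_j)},\,2\sqrt\ell\},$$
omitting the second entry if $\ell=0$. Put $\rho=1-1/n$, $\sigma=s/2$ and $F=B+\sigma I$. With $M_1,M_2$ from Lemma 2.5 for the angle $\varphi_j$, put $m_i(z)=M_i(\rho z)/M_i(\rho)$. Set $x_k=y_k=z_k=x_0$ for $k\le0$.

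(S.4) For $k=1,\dots,\lceil Kn\Gamma\rceil$, regard
$$\begin{aligned}z_k&=(m_1(S)x)_k,\qquad y_k=\rho y_{k-1}+(1-\rho)z_k,\\ e_k&=(m_2(S)Fx)_k+\sigma n(z_k-\rho z_{k-1})+\nabla f(y_k)\end{aligned} \tag{11}$$
as functions of the unknown $x_k$. Define $G_k(x_k)=e_k/m_2(0)$, with the type given in Lemma 3.6. Starting at $x_{k-1}$, apply the procedure $\lceil K\Gamma\rceil$ times in succession to $G_k$. Let $x_k$ be the result.

(S.5) Return the last $x_k$.

**Algorithm 3.4.** *(Outer loop)*

(S.0) Choose $u_0\in H$. Put $\tau=16\mu\mathsf P^2$ and $i=0$.

(S.1) Let $f(x)=\frac\tau2\operatorname{dist}^2(x-Au_i/\tau,\,C)$. Then $G=A+\nabla f$ has type $(\mu,16\mathsf P^2)$.

(S.2) Starting at $u_i$, apply Algorithm 3.3 to $G$ successively $\lceil\log_2(10\kappa)\rceil$ times. Call the result $u_{i+1}$, increase $i$ by one, and go to (S.1).

**Remark 3.5.** (a) Since $m_1(1)=1$, there are numbers $\theta_i$ with
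$$z_k=x_k+\sum_{i=0}^{k-1}\theta_i(x_{k-i}-x_{k-i-1}).$$
So $z_k$ is a multi-step inertial point. The operator is evaluated at $x_k$, while the constraint is tested at the more slowly moving average $y_k$. This difference is what saves projections.

(b) Projections occur only in step (S.2) of Algorithm 3.3. The outer loop is an inexact method of multipliers.

**Lemma 3.6.** *In step (S.4), $G_k$ has type $(s',\ell')$, where*
$$s'=\sigma(1+m_1(0)^2)\ge s\,(n/C_0)^{1/\nu(\varphi_j)}\ge s,\qquad\ell'=2\ell/n^2 .$$
*The recursion terminates, with at most $m+1$ nested uses of (S.3).*

*Proof.* Let $\alpha=m_1(0)=1/M_1(\rho)$ and $\beta=m_2(0)=1/M_2(\rho)$. Since $M_1M_2=1-z$, we have $\alpha\beta=n$. Up to known vectors, $z_k=\alpha x_k$ and $y_k=x_k/\beta$. Hence
$$G_k(x)=Bx+\sigma(1+\alpha^2)x+\beta^{-1}\nabla f(x/\beta+v)+v'$$
with known vectors $v,v'$. The last two terms form the gradient of a convex function, with Lipschitz constant $\ell s\alpha^2/n^2\le\ell's'$.

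From $|h|\le2$ we get $\alpha^2\ge e^{-4}n^{1/\nu(\varphi_j)}$. Together with $n\ge C_0$, this gives the bounds on $s'$.

If the first entry defines $n$, then $s'\ge s_{j+1}$, which can happen at most $m$ times. If the second entry does, then $\ell'\le\frac14$, and (S.2) sets $\ell$ to zero in all deeper calls. □

## 4 Convergence Analysis

Constants in exponents written $O(\cdot)$ are absolute. In every call we have $\ell\le16\mathsf P^2\le144\kappa^2$, and therefore $n\le\kappa^{O(1)}$.

**Lemma 4.1.** *Let Assumptions 3.1 and 3.2 hold. If the absolute constant $K$ is large enough, every call of Algorithm 3.3 made by Algorithm 3.4 reduces the distance to the zero $\bar x$ of its operator $G$ by at least one half.*

*Proof.* We use induction over the recursion. In (S.1), $I-G/s$ has Lipschitz constant $2L/s\le\frac12$. In (S.2), the zero of the frozen operator is within $\frac14\|x_0-\bar x\|$ of $\bar x$. So the output is within $(\frac14+\frac18\cdot\frac54)\|x_0-\bar x\|$ of $\bar x$.

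Consider (S.3)–(S.5). Put $X=x-\bar x$, $Y=y-\bar x$, $Z=z-\bar x$ and
$$\bar F(v)=F(\bar x+v)-F\bar x,\qquad\bar f(v)=f(\bar x+v)-f(\bar x)-\langle\nabla f(\bar x),v\rangle .$$
The relations (11) also hold for $k\le0$, with $e_k=Gx_0$. Subtracting the same relations for the constant sequence $\bar x$ gives
$$Z=m_1(S)X=n(I-\rho S)Y,\qquad e=m_2(S)\bar FX+\sigma n(I-\rho S)Z+\nabla\bar f(Y). \tag{12}$$

We pair the three terms of $e$ with $Z$. By Assumption 3.2, $\bar F$ has angle at most $\varphi_j$. So Lemma 2.6 gives $\langle m_2(S)\bar FX,Z\rangle_N\ge0$. By Lemma 2.4,
$$n\langle(I-\rho S)Z,Z\rangle_N\ge n(1-\sqrt\rho)\|Z\|_N^2\ge\tfrac12\|Z\|_N^2 .$$
Convexity and $\bar f(0)=0$ give
$$\langle\nabla\bar f(Y_k),Y_k-\rho Y_{k-1}\rangle\ge\bar f(Y_k)-\rho\bar f(Y_{k-1}).$$
The weighted sum telescopes, so $\langle\nabla\bar f(Y),Z\rangle_N\ge n\bar f(Y_N)\ge0$.

Altogether $\sigma\|Z\|_N\le2\|e\|_N$. On the circle $|z|=\rho^{-1/2}$ we have $|1/m_1|\le e^4(1+\sqrt\rho)\le C_0$. Hence, at every time $N$,
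$$\sigma\|X\|_N\le2C_0\|e\|_N . \tag{13}$$

It remains to bound $e_k$ for $k\ge1$. Let $e_k^0$ be the value of $e_k$ at the warm start $x_k=x_{k-1}$. For that choice, $\|X\|_k\le\sqrt2\|X\|_{k-1}$. On the same circle $|m_1|,|m_2|\le C_0n$, and also $\|Y\|_k\le2\|Z\|_k$. The Lipschitz constants of $\bar F$ and $\nabla\bar f$ are at most $\sigma\kappa^{O(1)}$. So (12) and (13) give
$$\|e_k^0\|\le\kappa^{O(1)}\sigma\|X\|_{k-1}\le\kappa^{O(1)}\|e\|_{k-1}.$$

The Lipschitz constant of $G_k$ is at most $\kappa^{O(1)}$ times its modulus of strong monotonicity. By the induction hypothesis, $\|e_k\|\le\kappa^{O(1)}2^{-K\Gamma}\|e_k^0\|$. These exponents do not depend on $K$. So for large $K$ we have $\|e_k\|^2\le\|e\|_{k-1}^2/(2n)$, and
$$\|e\|_k^2=\rho\|e\|_{k-1}^2+\|e_k\|^2\le\Big(1-\frac1{2n}\Big)\|e\|_{k-1}^2 .$$
Since $\|e\|_0^2=n\|Gx_0\|^2$, (13) yields
$$\|x_N-\bar x\|\le\kappa^{O(1)}e^{-N/(4n)}\|x_0-\bar x\| .$$
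For $N=\lceil Kn\Gamma\rceil$ and large $K$, the factor is at most $\frac12$. □

**Proposition 4.2.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\varepsilon\le\frac12$. Put*
$$\Pi=\prod_{j<m}(s_{j+1}/s_j)^{\nu(\varphi_j)} .$$
*Algorithm 3.4 finds $u$ with $\|u-x^*\|\le\varepsilon\|u_0-x^*\|$ using at most $\Gamma^{O(m)}\mathsf P\log(1/\varepsilon)$ projections and $\Gamma^{O(m)}\max\{\Pi,\mathsf P\}\log(1/\varepsilon)$ evaluations.*

*Proof.* Let $\bar x$ be the zero of $G$ in outer step $i$, and let $y=P_C(\bar x-Au_i/\tau)$. The equation $G\bar x=0$ gives $y=\bar x+(A\bar x-Au_i)/\tau$ and $-A\bar x\in N_C(y)$. Since $-Ax^*\in N_C(x^*)$, monotonicity of $N_C$ yields
$$\langle A\bar x-Ax^*,\bar x-x^*\rangle\le\frac1\tau\langle A\bar x-Ax^*,Au_i-A\bar x\rangle\le\frac1{4\tau}\|Au_i-Ax^*\|^2 .$$
By (7), $\|A\bar x-Ax^*\|\le\frac14\|Au_i-Ax^*\|$. By Lemma 4.1,
$$\|Au_{i+1}-A\bar x\|\le\frac{2\kappa}{10\kappa}\|Au_i-A\bar x\|\le\frac14\|Au_i-Ax^*\| .$$
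So $\|Au_i-Ax^*\|$ is at least halved in each step, and $\|u_i-x^*\|\le2\kappa2^{-i}\|u_0-x^*\|$. Thus $O(\Gamma^2\log(1/\varepsilon))$ top-level calls suffice.

All calls at the same depth have the same type. Let $n_1,\dots,n_t$, with $t\le m+1$, be the successive values of $n$. The $i$-th use of (S.3) multiplies the number of calls by $O(n_i\Gamma^2)$. Each step of (S.4) needs $O(1)$ evaluations outside its recursive calls.

Suppose that exactly the first $t'$ uses of (S.3) have $\ell>0$. At the last of them,
$$\ell=\frac{2^{t'-1}\,16\mathsf P^2}{(n_1\cdots n_{t'-1})^2},\qquad n_{t'}\le2C_0\sqrt\ell .$$
Hence $n_1\cdots n_{t'}\le8C_02^{m/2}\mathsf P$. Each call at the next depth makes one projection, and deeper calls make none. This proves the projection bound.

The number of evaluations per top-level call is at most $\Gamma^{O(m)}n_1\cdots n_t$. If $t=t'$, the product has just been bounded. If $t>t'$, every use of (S.3) starts with $s<4L$. For a use with $s_j\le s<s_{j+1}$, the definition of $n$ and Lemma 3.6 give
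$$n\le C_0\big(\min\{s',s_{j+1}\}/s\big)^{\nu(\varphi_j)} .$$
The intervals $[s,s')$ are disjoint, so $n_1\cdots n_t\le C_0^{m+1}\Pi$. □

We can now prove the main result.

**Theorem 4.3.** *Let Assumption 3.1 hold and let $0<\varepsilon\le\frac12$. With parameters depending only on $\Omega$, Algorithm 3.4 followed by one projection finds $x\in C$ with $\|x-x^*\|\le\varepsilon\|u_0-x^*\|$ using at most*
$$\mathcal K\,\mathsf P\log\frac1\varepsilon\ \text{ projections}\qquad\text{and}\qquad\mathcal K\,\mathsf Q\log\frac1\varepsilon\ \text{ evaluations of }A,$$
*where $\mathcal K=\exp\big(O(\sqrt{\log\kappa\,\log\log\kappa})\big)$.*

*Proof.* Take $m=\lceil\sqrt{\Gamma/\log\Gamma}\,\rceil$ and
$$s_j=\mu(4L/\mu)^{j/m},\qquad\varphi_j=\max\Big\{\frac1\Gamma,\ \max_{\lambda\in\Omega_0}|\arg(\lambda+s_j/2)|\Big\}.$$
Monotonicity of the Green function gives $\mathsf P\le\mathsf Q$. By Proposition 4.2 it suffices to show that $\Pi\le\Gamma^{O(m)}e^{\Gamma/m}\mathsf Q$. If $L\le2\mu$, then $\Pi\le8$. So assume $L>2\mu$, which gives $\max|\Omega_0|\ge L/2$.

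Put $r_j=s_j/(8\Gamma)\le L/2$, and let $\lambda\in\Omega_0$. If $|\lambda|\le r_j$, then $|\arg(\lambda+s_j/2)|\le1/\Gamma$. Otherwise $|\arg(\lambda+s_j/2)|\le\vartheta(r_j)$. Since $0<\nu'<1$, we get
$$\nu(\varphi_j)\le\nu(\vartheta(r_j))+1/\Gamma .$$

The differences $\nu(\varphi_j)-\nu(\varphi_{j+1})$ sum to at most $\frac12$, and $\log(4L/\mu)\le2\Gamma$. Therefore
$$\Pi\le e^{\Gamma/m}\prod_{j<m}\Big(\frac{s_{j+1}}{s_j}\Big)^{\nu(\varphi_{j+1})}\le e^{\Gamma/m+2}\prod_{j<m}\Big(\frac{r_{j+1}}{r_j}\Big)^{\nu(\vartheta(r_{j+1}))}.$$
By Lemma 2.3 the last product is at most $2^m\,8\Gamma\,\mathsf Q$. □

If only one oracle is counted, simpler methods give exact factors. Part (b) is related to [15], where projected methods are designed to keep the rate bounds of unconstrained optimization methods.

**Theorem 4.4.** *Let Assumption 3.1 hold.*

*(a) There is a method, with finitely many evaluations between consecutive projections, whose error after $N$ projections is $O(p^N)$.*

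*(b) If $A$ is affine, there is a method with one projection and one evaluation per iteration whose error after $N$ iterations is $O(\sqrt N\,q^N)$.*

*The implied constants depend on the problem and the starting point, but not on $N$.*

*Proof.* (a) Take $r$ from Lemma 2.2 and let $R=(I+A/r)^{-1}$. By (6), $2R-I$ is $p$-Lipschitz. Given $w_k$, compute $x_k$ with $\|x_k+Ax_k/r-w_k\|\le(p/2)^k$. Finitely many short forward steps achieve this, and then $\|x_k-Rw_k\|\le(p/2)^k$. Put
$$w_{k+1}=(2P_C-I)(2x_k-w_k).$$
The point $w^*=x^*+Ax^*/r$ is fixed by $(2P_C-I)(2R-I)$, and $Rw^*=x^*$. Hence
$$\|w_{k+1}-w^*\|\le p\|w_k-w^*\|+2(p/2)^k ,$$
and the claim follows.

(b) Let $J$ be the linear part of $A$. For $|z|<1/q$ put $w=-1/(qz)$ and
$$a(z)=\frac{\Psi(w)}{w\Psi'(w)}=\sum_j a_jz^j,\qquad b(z)=\frac{-1}{w\Psi'(w)}=\sum_j b_jz^j .$$
Then $a_0=1$, $b_0=0$, $a(1)=0$ and $b(1)>0$. With $x_k=x_0$ for $k\le0$, iterate
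$$x_k=P_C\Big(-\sum_{j\ge1}(a_jx_{k-j}+b_jAx_{k-j})\Big).$$

For $k\ge1$ this says that $-(a(S)x+b(S)Ax)_k\in N_C(x_k)$. The same inclusion holds for the constant sequence $x^*$. Put $X=x-x^*$ and $\mathcal Y(z)=a(z)I+b(z)J$. Monotonicity of $N_C$ gives $\langle(\mathcal Y(S)X)_k,X_k\rangle\le0$ for $k\ge1$. For $k\le0$ this quantity is at most $b(1)L\|X_0\|^2$.

The set $\Omega$ is starlike about each $\lambda\in\Omega$. By the classical criterion for starlikeness [20],
$$\operatorname{Re}\big(a(z)+b(z)\lambda\big)=\operatorname{Re}\frac{\Psi(w)-\lambda}{w\Psi'(w)}>0 .$$
By Harnack's inequality this real part is at least $(1-q|z|)/(1+q|z|)$. For $q^2<\rho<1$, Lemma 2.4 now gives
$$\frac{\sqrt\rho-q}{\sqrt\rho+q}\,\|X_N\|^2\le\langle\mathcal Y(S)X,X\rangle_N\le\frac{\rho^N}{1-\rho}\,b(1)L\|X_0\|^2 .$$
For large $N$, take $\sqrt\rho=q(1+1/N)$. □

Finally we drop strong monotonicity. Put
$$\Sigma_{\varphi,R}=\Sigma_\varphi\cap\{|\lambda|\le R\},\qquad\operatorname{res}(x)=\operatorname{dist}(0,Ax+N_C(x)).$$
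Every $R$-Lipschitz, $k$-cyclically monotone map with $k\ge3$ lies in $\mathcal F(\Sigma_{\pi/k,R})$. Indeed, the derivatives of its compressions are $k$-cyclically monotone matrices, and these have numerical range in $\Sigma_{\pi/k}$ by Asplund's theorem [1].

**Theorem 4.5.** *Let $A\in\mathcal F(\Sigma_{\varphi,R})$ with known $\varphi\in(0,\pi/2)$ and $R>0$. Suppose that the solution set $\mathrm{SOL}$ of (1) is nonempty, and let $D=\operatorname{dist}(x_0,\mathrm{SOL})$. There is a method whose points $x_i\in C$, $i\ge1$, converge strongly to $P_{\mathrm{SOL}}x_0$ and satisfy*
$$\operatorname{res}(x_i)\le20\cdot4^{-i}RD .$$
*Computing $x_1,\dots,x_i$ takes at most $(i+1)^{O(1)}2^i/\cos\varphi$ projections and $(i+1)^{O(1)}4^{i\nu(\varphi)}/\cos\varphi$ evaluations.*

*Proof.* Let $\mu_i=4^{-i}R$ and $A_ix=Ax+\mu_i(x-x_0)$. Then $A_i\in\mathcal F(\Omega)$ with $\Omega=\mu_i+\Sigma_{\varphi,R}$. The solutions $\bar x_i$ of VI$(A_i,C)$ satisfy $\|\bar x_i-x_0\|\le D$ and converge strongly to $P_{\mathrm{SOL}}x_0$ [3, Chapter 23].

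An ellipse $E(c,a,b)\subseteq\Sigma_\varphi$ satisfies $b\le\tan\varphi\sqrt{c^2-a^2}$. So (5) gives $\mathsf P\le2\sqrt\kappa/\cos\varphi$. Apply Proposition 4.2 to $A_i$, starting at $x_0$, with $m=1$ and $\varphi_0=\varphi_1=\varphi$. Within the stated cost it yields $u$ with $\|u-\bar x_i\|\le4^{-i}D$.

Set $x_i=P_C(u-A_iu/(3R))$. As $A_i$ is $3R$-Lipschitz, $\|x_i-\bar x_i\|\le2\cdot4^{-i}D$. This proves strong convergence. The vector
$$3R(u-x_i)+(A_ix_i-A_iu)-\mu_i(x_i-x_0)$$
lies in $Ax_i+N_C(x_i)$ and has norm at most $18\mu_iD+2\mu_iD$. □

## 5 Lower Bounds and Examples

In this section $\dim H=\infty$. A method is any deterministic rule that chooses its queries and outputs from earlier answers. No span condition is imposed. The starting point is $0$.

**Theorem 5.1.** *Let $\Omega$ satisfy Assumption 3.1(b).*

*(a) There is an affine $A\in\mathcal F(\Omega)$ with the following property. For every method that knows $A$ and accesses $C$ through $P_C$, there is a closed linear subspace $C$ such that the output after $N$ projections satisfies*
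$$\|x_N-x^*\|\ge p^N\|x^*\|/\sqrt2\qquad\text{for all }N .$$

*(b) Let $C=H$. For every method there is an affine $A\in\mathcal F(\Omega)$ such that the output after $N$ evaluations satisfies*
$$\|x_N-x^*\|\ge q^N\|x^*\|\qquad\text{for all }N .$$

*In both cases $x^*\neq0$.*

*Proof.* (a) Let $E(c,a,b)\subseteq\Omega$ attain the maximum in (2). Identify $H$ with $H'\times H'$, fix a unit vector $v_0\in H'$, and put
$$A(x',x'')=\Big(cx'-(a+b)x''-\frac{a+b}p\,v_0,\ \ cx''-(a-b)x'\Big).$$
The linear part of $A$ has numerical range $E(c,a,b)$.

For an orthonormal sequence $v_0,v_1,\dots$, let $C$ be the closed span of the mutually orthogonal vectors $c_k=(v_k,v_{k+1})$. By (4), the point $x^*=\sum_{k\ge0}p^kc_k$ satisfies $\langle Ax^*,c_k\rangle=0$ for all $k\ge0$. So it solves (1), and $\|x^*\|^2=2/(1-p^2)$.

We choose the $v_j$ during the run. When the $j$-th query $w_j$ arrives, take $v_j$ orthogonal to $v_0,\dots,v_{j-1}$ and to both components of all queries and outputs so far. Then $\langle w_j,c_k\rangle=0$ for $k\ge j$, whatever is chosen later. So $P_Cw_j$ is determined by $v_0,\dots,v_j$, and the answers are consistent.

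The second component of $x_N$ is orthogonal to $v_k$ for all $k>N$. Therefore
$$\|x_N-x^*\|^2\ge\sum_{k\ge N}p^{2k}=\tfrac12p^{2N}\|x^*\|^2 .$$

(b) On $\ell^2(\mathbb N_0)$ let
$$(T\xi)_j=d\,\xi_{j-1}+\sum_{i\ge0}d_i\xi_{j+i},\qquad\xi_{-1}=0 .$$
The symbol of this Toeplitz operator takes the boundary values of $\Psi$, so $W(T)\subseteq\Omega$. Let $V:\ell^2(\mathbb N_0)\to H$ be the isometry with orthonormal columns $v_0,v_1,\dots$, and put
$$Ax=VTV^*x+\mu(x-VV^*x)-(d/q)\,v_0 .$$
Then $A\in\mathcal F(\Omega)$. Since $\Psi(-1/q)=0$, its zero is $x^*=\sum_k(-q)^kv_k$.

When the $j$-th query $w_j$ arrives, choose $v_{j-1}$ orthogonal to the earlier columns and to all queries and outputs so far. Then $V^*w_j$ is supported on indices at most $j-2$. So $Aw_j$ is determined by $v_0,\dots,v_{j-1}$. The output $x_N$ is orthogonal to $v_k$ for all $k\ge N$, which gives the bound. □

**Remark 5.2.** The operator in (b) is affine, so two evaluations determine it on a whole line. A method that makes a bounded number of evaluations and line searches per projection therefore needs, in the worst case, at least a constant times $\log(1/\varepsilon)/\log(1/q)$ projections. This is of order $\mathsf Q\log(1/\varepsilon)$ when $\mathsf Q\ge2$. For instance, each iteration of [21, Algorithm 3.3] evaluates $A$ on one segment, so its worst-case relative error after $N$ iterations is at least $q^{2N}$.

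**Example 5.3.** *(Sectors)* Let $\Omega=\mu+\Sigma_{\varphi,R}$ with $R\ge\mu$ and fixed $\varphi\in(0,\pi/2)$. By (5) and Lemma 2.3,
$$\mathsf P\asymp(R/\mu)^{1/2},\qquad\mathsf Q\ge\tfrac12(R/\mu)^{\nu(\varphi)} .$$
Proposition 4.2 with $m=1$ attains both orders up to powers of $\log\kappa$.

Both exponents in Theorem 4.5 are optimal as well. We use $\operatorname{res}(x)\ge\mu\|x-x^*\|$ and apply Theorem 5.1 to subsets of $\Sigma_{\varphi,R}$.

- For $\Omega=[R/(N+1)^2,R]$ we have $\mathsf P=N+1$ and $p^N\ge e^{-2}$. So $N$ projections can leave a residual of order $RD/N^2$.
- For $\Omega=\mu+\Sigma_{\varphi,R/2}$ with $(R/(2\mu))^{\nu(\varphi)}=2N+2$, we have $\mathsf Q\ge N+1$ and $q^N\ge e^{-2}$. So $N$ evaluations can leave a residual of order $RD/N^{2-2\varphi/\pi}$.

**Example 5.4.** *(Rectangles)* The Harker–Pang matrices [11], used as the test problem in [21], are sums of a positive definite and a skew-symmetric matrix. Their numerical ranges lie in rectangles
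$$\Omega=\{\mu\le\operatorname{Re}\lambda\le\mu+R,\ |\operatorname{Im}\lambda|\le b\}.$$
Suppose $\mu\le b\le R$. Formula (5), and Lemma 2.3 with the radii $\mu,b,R$, give
$$\mathsf P=\frac{b+\sqrt{b^2+\mu(\mu+R)}}{\mu},\qquad\mathsf Q\ge\frac{\sqrt{bR}}{4\mu}.$$
For $b=\sqrt{\mu R}$, Theorem 4.3 uses $\kappa^{1/2+o(1)}\log(1/\varepsilon)$ projections. On $\mathcal F(\Omega)$, the methods of Remark 5.2 need at least a constant times $\kappa^{3/4}\log(1/\varepsilon)$ in the worst case. Here $\mathsf P$ has the order obtained in [14] with decomposed oracles, although no decomposition of $A$ is used.

## 6 Final Remarks

For operators in $\mathcal F(\Omega)$, the cost in projections is set by the worst ellipse inside $\Omega$. Up to a subpolynomial factor, the cost in evaluations is set by the Green function of $\Omega$, and neither cost has to be traded for the other.

The results have limits. The operator must be Lipschitz, so the merely uniformly continuous case considered in [21] is not covered. Algorithm 3.4 needs to know $\Omega$ and evaluates $A$ outside $C$. Only oracle calls are counted, the constants are large, and we make no claim about practical speed. It remains open to determine the smallest possible factor $\mathcal K$ in Theorem 4.3, and to decide whether Theorem 5.1 holds for randomized methods.
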